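# Reliable Reconstruction of the Distinguishable Splits of a CFN Phylogeny at a Near-Quadratic Cost in Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequences of a given length usually determine some parts of a phylogenetic tree and leave others undetermined. A reconstruction algorithm should report the former and keep silent about the latter. Existing guarantees of this kind are stated in terms of edge weights and depth, and they can be far from what the data actually determines.

This paper gives a guarantee in terms of statistical distinguishability itself, for the two-state symmetric (CFN) model with arbitrary topology and edge weights. We present a polynomial-time algorithm which returns a list of full and partial splits, all of which are correct with high probability. Consider any split of any subset of the $n$ taxa. If some reliable method can confirm it from $m$ sites of the taxa in that subset, then our algorithm reports it, or an extension of it, from $m^2\,\mathrm{polylog}(nm)$ sites. The competing method may know the subset and the split and may use unbounded time. Our algorithm receives only the sequences. We also show that, under the planted clique conjecture, no polynomial-time algorithm achieves an exponent smaller than 2, even on trees with one internal edge.

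## 1 Introduction.

The input of phylogenetic reconstruction is an alignment of $n$ sequences of length $k$, one for each terminal taxon. The desired output is the tree along which they evolved, or equivalently the splits which its edges induce on the taxa. In a large tree some of these splits cannot be inferred. An edge may carry too few mutations, or its mutations may be obscured on their way to the leaves. A single poorly placed taxon can also make a split uncertain, even when its restriction to the other taxa is beyond doubt.

Gronau, Moran and Snir [9] call such edges *indistinguishable*. They propose that an algorithm should recover as much of the tree as the input allows, with no false edges. Their algorithm recovers all edges whose weight exceeds a threshold determined by $k$, $n$ and the depth of the tree. They also observe that contracting edges and returning forests both discard reliable information, and they ask for an output which combines full and partial splits.

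Weight and depth, however, give only sufficient conditions. An edge which is far from all leaves may be easy to confirm, because many weak signals add up. This paper considers the underlying question: *can one efficient algorithm recover every split which is distinguishable, whatever the rest of the tree looks like?* For the Cavender-Farris-Neyman (CFN) model we show that it can, at the price of squaring the sequence length, up to logarithmic factors. Under the planted clique conjecture this price must be paid.

### 1.1 Background and Related Work.

Contraction of unsupported edges goes back to Buneman [3], and guarantees in terms of depth to Erdős et al. [6]. Mossel [13] deals with deep edges by returning a forest, and [9] deals with short edges by contracting them. The result closest to ours is that of Daskalakis, Mossel and Roch [5], which does both. It makes no assumption on the tree, and it recovers the edges which are long enough and close enough to the leaves. In [5, 6, 9, 13] the sequence length guaranteed to suffice is exponential in the depth reached.

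A second line of work, started by Mossel [12], avoids this dependence by estimating ancestral states, explicitly or implicitly [4, 11, 14, 16, 17]. Logarithmic or polylogarithmic length then suffices for the whole tree when all weights are bounded away from zero and lie below the Kesten-Stigum threshold. Some of these results also assume discretized weights or a balanced tree. The algorithm of [11] returns a correct forest on other trees, but it stops at edges which are too short or too long.

Steel, Székely and Mossel [20] compare the sequence length needed for testing an entire tree with that needed for finding it. We make a similar comparison for each split of each tree, and take running time into account.

Several of our tools are borrowed. Linear estimators weighted by flows, and cutset bounds on the information which reaches the leaves, are due to Evans, Kenyon, Peres and Schulman [7]. Mossel, Roch and Sly [14] build linear estimators recursively on balanced trees, measuring their bias anew on a fresh block of sites at each level. Our *beacons* extend the directional representatives of [9] from single taxa to linear estimators. The hardness proof reads one half of a graph as samples and the other as variables, as in Berthet and Rigollet [2].

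### 1.2 Our Results.

A *partial split* $A|B$ is a pair of disjoint nonempty sets of taxa. It is *full* if it contains all the taxa. A tree *displays* $A|B$ if the subtrees spanning $A$ and $B$ are disjoint. The split $A'|B'$ *extends* $A|B$ if $A\subseteq A'$ and $B\subseteq B'$.

**Definition 1.1.** *Let $T$ display $A|B$, where $|A|,|B|\ge2$. The split is* $m$-distinguishable *if the following holds for every weighted phylogenetic tree $T'$ over $A\cup B$ which does not display it. The laws of $m$ sites on $A\cup B$ under $T$ and under $T'$ have total variation distance at least $1/3$.*

This is a minimal requirement. Suppose some method, given $m$ sites of $A\cup B$, confirms the split with probability at least $2/3$ under $T$, and with probability at most $1/3$ whenever the split is false. Then the split is $m$-distinguishable, even if the method was designed for this particular tree and split.

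**Theorem 1.2.** *There are an absolute constant $c$ and a randomized algorithm, which receives only the sequences and runs in time polynomial in $n$ and $k$, with the following property. For every phylogenetic tree $T$ in the CFN model, with probability at least $1-1/n$ it returns a list of partial splits such that:*

1. *$T$ displays every split in the list.*
2. *Every $m$-distinguishable partial split with $k\ge c\,m^2\ln^{10}(nk)$ is extended by a split in the list.*

The full splits in the list define an edge contraction of $T$ which retains every such $m$-distinguishable edge. The whole list has polynomial size and serves all $2^n$ subsets of taxa at once, so poorly placed taxa need not be identified in advance. It is thus a combined output of the kind requested in [9], with a bound on the information it loses.

**Theorem 1.3.** *Assume the planted clique conjecture, and fix $a>0$. No polynomial-time algorithm satisfies part 2 of Theorem 1.2 with $c\,m^2\ln^{10}(nk)$ replaced by $m^{2-a}\,\mathrm{polylog}(nk)$. This holds even for full splits of trees with one internal edge.*

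The main difficulty in Theorem 1.2 is that ancestral states have to be estimated through regions whose topology can never be learned. Our algorithm therefore does not grow a tree. It keeps a pool of overlapping linear estimators, each with a certificate which bounds the region of the tree it occupies. Pairs of estimators locate points of the unknown tree, and better estimators are assembled at these points. The pool stays small because a tree has room for only polynomially many well separated points near its leaves.

Section 2 fixes notation. Section 3 describes the algorithm and proves that it reports no false splits. Section 4 defines the *strength* of a split and shows that all strong splits are reported. Section 5 shows that distinguishable splits are strong, which proves Theorem 1.2. Section 6 proves Theorem 1.3, and Section 7 lists open questions. The appendix contains the concentration bound.

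## 2 Definitions and Notations.

**Trees:** A phylogenetic tree $T$ over a set $S$ of $n\ge4$ taxa has leaf set $S$, internal degrees at least three, and positive edge weights $w(e)$. We view each edge as a segment of length $w(e)$. A *point* is a vertex or an interior point of an edge, and $d(p,q)$ is the distance between two points. The *branches* at $p$ are the components of $T\setminus\{p\}$. For $U\subseteq S$, $hull(U)$ is the smallest subtree containing $U$. The *bridge* between two disjoint subtrees is the shortest path joining them.

**The model:** A site assigns a state $\sigma_v\in\{-1,1\}$ to each vertex. The state of an arbitrary root is uniform, and it flips along each edge $e$ independently with probability $(1-e^{-w(e)})/2$. Thus $E[\sigma_u\sigma_v]=e^{-d(u,v)}$. (These weights are twice those of [9].) The input consists of the states of $S$ at $k$ independent sites. Running time counts arithmetic operations.

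**Vectors and signals:** All vectors are indexed by $S$ and are *nonnegative*. A vector $y$ stands for the random variable $\sum_i y_i\sigma_i$. Put

$$\langle y,z\rangle=\sum_{i,j}y_iz_je^{-d(i,j)},\qquad \|y\|^2=\langle y,y\rangle,\qquad h_y(p)=\sum_iy_ie^{-d(i,p)}.$$

We call $h_y(p)$ the *signal* of $y$ at $p$. The following facts are used throughout, often without mention.

**Lemma 2.1.**

1. *$h_y(p)\le e^{d(p,q)}h_y(q)$, with equality if all paths from the support of $y$ to $q$ pass through $p$.*
2. *$\langle y,z\rangle\ge h_y(p)\,e^{-d(p,q)}\,h_z(q)$, with equality if all paths from the support of $y$ to the support of $z$ pass through $p$ and then through $q$. Here $p=q$ is allowed.*
3. *$\|y\|$ is increasing in each coordinate, $y_i\le\|y\|$, and $h_y(p)\le\|y\|$.*

*Proof.* For 1 and 2, apply the triangle inequality to each term. Part 3 follows from the nonnegativity of the terms and from 2. □

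## 3 The Clustering Algorithm.

The algorithm uses the parameters

$$\Lambda=\lceil\ln(nk)\rceil,\quad R=2\Lambda+2,\quad M_t=20(R+2-t),\quad \gamma=\frac1{32\Lambda},\quad \delta=\frac{c_0\Lambda}{\sqrt k},$$

where $0\le t\le R$, and $c_0\ge1$ is an absolute constant fixed in the appendix. Let $\beta$ be the largest power of 2 not exceeding $\gamma/(4M_0)$. Then $M_t\ge40$, $\beta<10^{-4}$ and $\beta=\Theta(\Lambda^{-2})$. A *scale* is a power of 2 in $[\delta,\beta]$. A vector $y$ is *$\varepsilon$-light* if $\delta\|y\|^2\le4\varepsilon$.

**Definition 3.1 (Cluster).** *A* cluster *$C$ consists of a set of taxa $L_C$, a nonzero vector $y_C$ called its* estimator*, and a set of vectors called its* guards*. All these vectors are supported in $L_C$. Each guard $g$ carries a scale $\varepsilon_g$, and the* scale of $C$ *is the smallest of these. The cluster is* valid *if every guard $g$ is $\varepsilon_g$-light, and every point $p\in hull(L_C)$ has a guard $g$ with $h_g(p)\ge1$.*

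If all guards of a valid cluster have signal below 1 at $p$, then its hull avoids $p$. Its taxa then lie in a single branch at $p$.

**Procedure** *Reconstruct_Splits*:

1. If $\delta>\beta$, return the empty list.
2. Flip every input character independently with probability $(1-e^{-2})/2$. Form $R+1$ disjoint blocks of $\lfloor k/(R+1)\rfloor$ sites.
3. Start a pool with one cluster for each taxon $i$. Its estimator and its only guard are the unit vector of $i$, and the scale is $\beta$.
4. For rounds $t=1,\dots,R$, using block $t$: for every scale $\varepsilon$, run *Assemble* at every beacon returned by *Find_Beacons*$(\varepsilon)$. At the end of the round add the new clusters to the pool.
5. Using the last block, return $L_{C_1}|L_{C_2}$ for every two clusters in the pool which are *apart*, as defined below.

Step 2 adds 2 to the weight of every terminal edge. Until the end of Section 4, $T$ denotes this *padded* tree unless stated otherwise.

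Let $\hat c(y,z)$ be the average of $(\sum y_i\sigma_i)(\sum z_i\sigma_i)$ over the current block. A run is *accurate* if, for every block,

$$|\hat c(y,z)-\langle y,z\rangle|\le\tfrac\delta4\|y\|\|z\|\tag{1}$$

for all estimators and guards $y,z$ which are in the pool when the block is first used. Lemma A.2 shows that this has probability at least $1-1/n$. In Sections 3 and 4 we assume that the run is accurate.

Inequality (1) is preserved under scaling. So if $y,z$ are multiples of pool vectors, $y$ is $\varepsilon$-light and $z$ is $\varepsilon'$-light, then

$$|\hat c(y,z)-\langle y,z\rangle|\le\max\{\varepsilon,\varepsilon'\}.\tag{2}$$

By bilinearity, (2) also holds for convex combinations of such vectors. A multiple $y$ of a pool vector *passes the $\varepsilon$-test* if $\delta\,\hat c(y,y)\le2\varepsilon$. By (1), it passes if $\delta\|y\|^2\le\varepsilon$. If it passes, then $y$ and $e^{3\varepsilon}y$ are $\varepsilon$-light.

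Two clusters $C_1,C_2$ are *apart* if $\hat c(g_1,g_2)<1-\max\{\varepsilon_{g_1},\varepsilon_{g_2}\}$ for all guards $g_1$ of $C_1$ and $g_2$ of $C_2$.

**Lemma 3.2.** *Valid clusters which are apart have disjoint hulls.*

*Proof.* A common point would give guards with $\langle g_1,g_2\rangle\ge1$, by Lemma 2.1(2). This contradicts (2). □

In Sections 3.1 and 3.2 we consider one round $t$, and assume that all clusters in the pool are valid.

### 3.1 Locating points using beacons.

**Definition 3.3 (Beacon).** *Let $C_1,C_2$ be clusters of scale at least $\varepsilon$ which are apart and satisfy $\hat c(y_{C_1},y_{C_2})>0$. For an integer $j$ put*

$$z_1=e^{j\varepsilon}y_{C_1},\qquad z_2=y_{C_2}/\hat c(z_1,y_{C_2}).$$

*The pair $(z_1,z_2)$ is an* $\varepsilon$-beacon *if both vectors pass the $\varepsilon$-test, and*

$$\hat c(g_1,z_2)<1-3\varepsilon_{g_1},\qquad \hat c(z_1,g_2)<1-3\varepsilon_{g_2}$$

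*for all guards $g_1$ of $C_1$ and $g_2$ of $C_2$. The* reading *of a vector $y$ at this beacon is $\hat h(y)=\min\{\hat c(y,z_1),\hat c(y,z_2)\}$.*

**Lemma 3.4.** *The interior of the bridge between the hulls of $C_1$ and $C_2$ contains a unique point $p$ with $h_{z_1}(p)=h_{z_2}(p)$. This common value lies in $[1-\varepsilon,1+\varepsilon]$. If $y$ is an $\varepsilon'$-light multiple of a pool vector and $\varepsilon'\ge\varepsilon$, then*

$$\hat h(y)\ge(1-\varepsilon)h_y(p)-\varepsilon'.\tag{3}$$

*If moreover $y$ is supported in one branch at $p$, then*

$$\hat h(y)\le(1+\varepsilon)h_y(p)+\varepsilon'.\tag{4}$$

*Proof.* Along the bridge $h_{z_1}h_{z_2}$ equals $\langle z_1,z_2\rangle$, which is within $\varepsilon$ of $\hat c(z_1,z_2)=1$. Let $q$ be the end of the bridge in the hull of $C_1$, and let $g$ be a guard of $C_1$ with $h_g(q)\ge1$. Then $h_{z_2}(q)\le\langle g,z_2\rangle<1-2\varepsilon$, and so $h_{z_2}(q)<h_{z_1}(q)$. The reverse inequality holds at the other end. Since $\ln(h_{z_2}/h_{z_1})$ grows along the bridge with slope 2, the point $p$ exists, is unique, and has signal $\sqrt{\langle z_1,z_2\rangle}$.

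Inequality (3) follows from Lemma 2.1(2) and (2). For (4), one of $z_1,z_2$ is supported in a branch at $p$ other than that of $y$, and for this vector Lemma 2.1(2) is an equality. □

We call $p$ the *position* of the beacon. The algorithm does not know the positions, but it can compare them.

**Procedure** *Find_Beacons*$(\varepsilon)$:

1. Scan all $\varepsilon$-beacons. Keep $(z_1,z_2)$ unless $\min_{a,b}\hat c(z_a,z'_b)\ge1-4\varepsilon$ for some previously kept $(z_1',z_2')$.
2. If more than $4n\Lambda/\varepsilon$ beacons are kept, stop the whole algorithm with the empty list. Otherwise return the kept beacons.

**Lemma 3.5.** *The position of every $\varepsilon$-beacon is within $7\varepsilon$ of the position of a kept one, and step 2 does not stop the algorithm.*

*Proof.* Consider two beacons with positions $p,p'$. If $p\ne p'$, choose $z_a$ in a branch at $p$ which avoids $p'$, and $z'_b$ in a branch at $p'$ which avoids $p$. If $p=p'$, choose them in different branches. Lemma 2.1(2) is an equality for this pair, so

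$$\min_{a,b}\langle z_a,z'_b\rangle=h_{z_1}(p)\,h_{z_1'}(p')\,e^{-d(p,p')}.$$

The product of the two signals is $\sqrt{\langle z_1,z_2\rangle\langle z_1',z_2'\rangle}\in[1-\varepsilon,1+\varepsilon]$. A beacon is therefore dropped only if $(1+\varepsilon)e^{-d(p,p')}\ge1-5\varepsilon$, which gives $d(p,p')\le7\varepsilon$. Two kept beacons satisfy $(1-\varepsilon)e^{-d(p,p')}<1-3\varepsilon$, which gives $d(p,p')>2\varepsilon$.

The coordinates of $z_1$ are at most $\|z_1\|\le k$, and $h_{z_1}(p)\ge1/2$. Hence $p$ is within $\Lambda+1$ of a taxon, and so within $\Lambda+1$ of an end of its edge. There are at most $2n$ edges, and each end accounts for at most $\Lambda/\varepsilon$ kept positions. □

### 3.2 Assembling clusters at a beacon.

Fix an $\varepsilon$-beacon with position $p$. A pool cluster $C$ of scale at least $\varepsilon$ is *clear* if $\hat h(g)\le1-M_t\varepsilon_g$ for all its guards. A clear cluster is *admissible* if $\hat h(y_C)>0$ and $\bar y_C=y_C/\hat h(y_C)$ passes the $\varepsilon$-test.

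**Lemma 3.6.** *Every guard of a clear cluster satisfies $h_g(p)\le1-(M_t-2)\varepsilon_g$, and the hull of the cluster is at distance at least $38\varepsilon$ from $p$. If $C$ is admissible, then $e^{-3\varepsilon}\le h_{\bar y_C}(p)\le e^{3\varepsilon}$.*

*Proof.* The first claim follows from (3). The second then follows from validity and Lemma 2.1(1). In particular the cluster lies in one branch at $p$. So both (3) and (4) apply to $\bar y_C$, whose reading is 1. □

A new cluster should leave out the direction in which it will later be used. This direction is unknown, so the procedure tries all of them.

**Procedure** *Assemble*:

1. Let $F_0$ be the family of admissible clusters. For each taxon $j$ which belongs to an admissible cluster, choose one such cluster $C^j$ and put
$$F_j=\{C\in F_0:\ \hat c(\bar y_C,\bar y_{C^j})\le1+28\varepsilon\}.$$
2. For each nonempty family $F$ among these, create a cluster as follows.
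   - (a) Its estimator is a convex combination $y$ of $\{\bar y_C:C\in F\}$ which minimizes $\hat c(y,y)$ up to an additive error $\varepsilon$.
   - (b) It inherits the taxa and guards of all $C\in F$. It also gets the new guards $e^{3\varepsilon}\bar y_C$, $C\in F$, with scale $\varepsilon$.
   - (c) While some clear cluster meets its taxon set without being contained in it, add the taxa and guards of that cluster.

**Lemma 3.7.** *The new clusters are valid.*

*Proof.* The new guards are $\varepsilon$-light. Take the hulls of the clusters used in (b) and (c), together with the paths from $p$ to $hull(L_C)$ for $C\in F$. Their union is connected, so it contains the new hull. The old hulls are covered by the inherited guards. The signal of $e^{3\varepsilon}\bar y_C$ is at least 1 at $p$, and it increases along the path to $hull(L_C)$. □

### 3.3 Section summary and complexity analysis.

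The initial clusters are valid, so by induction all clusters are. By Lemma 3.2, an accurate run reports only splits displayed by $T$.

The following bounds hold in every run, accurate or not. Since $\delta\ge k^{-1/2}$, there are $O(\Lambda)$ scales. Each adds $O(n^2\Lambda/\delta)$ clusters per round, whatever the size of the pool. Each new cluster has at most one new guard per pool cluster. Hence there are $(nk)^{O(1)}$ clusters and distinct guards in total.

In Definition 3.3 we have $\hat c(z_1,z_1)\hat c(z_2,z_2)\ge1$, so only $O(\Lambda/\varepsilon)$ values of $j$ can pass both $\varepsilon$-tests. Step (a) of *Assemble* minimizes over a simplex a convex quadratic with coefficients bounded by $1/\delta$. This takes $O(1/(\delta\varepsilon))$ iterations of the Frank-Wolfe method [8]. The running time is therefore polynomial in $n$ and $k$.

## 4 Bounding the Strength of Unreported Splits.

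Let $T$ display $A|B$, with $|A|,|B|\ge2$. Let $u_A,u_B$ be the ends of the bridge between $hull(A)$ and $hull(B)$, and let $o$ be its midpoint. We root $T$ at $o$. The word *below* refers to this rooting and allows equality.

Put $X=A\cup B$ and $H=hull(X)$. The *vertices* of $H$ are the taxa of $X$ and the *branching vertices*, which are the points of degree at least three in $H$. Both $u_A$ and $u_B$ are branching vertices. Children and edges in $H$ refer to these vertices, so an edge of $H$ may be a path of $T$.

Let $\lambda(q)=\min\{1,d(o,q)\}$. Define the *capacity* $\kappa$ by $\kappa(i)=1$ for $i\in X$, and for a branching vertex $b$ by

$$\kappa(b)=\min\Big\{1,\sum_{u\text{ child of }b}e^{-2d(b,u)}\kappa(u)\Big\}.$$

For $q$ interior to the edge above $u$, put $\kappa(q)=e^{-2d(q,u)}\kappa(u)$.

**Definition 4.1 (Strength).** *The* strength *of $A|B$ is*

$$s=\min_{b,u}\ \lambda(b)\,e^{-2d(b,u)}\kappa(u),$$

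*where $b$ ranges over the branching vertices of $H$ and $u$ over the children of $b$.*

**Theorem 4.2.** *There is an absolute constant $c_1$ such that an accurate run reports an extension of every displayed split whose strength $s$ in the original, unpadded tree satisfies $k\ge c_1\Lambda^{10}/s^2$.*

By induction from the leaves, padding decreases each term of Definition 4.1 by a factor of at most $e^4$. So it suffices to treat a split whose strength $s$ in the padded tree satisfies

$$s\ge10^5\Lambda^2\delta/\beta.\tag{5}$$

We fix such a split. As $s\le1$, (5) implies $\delta\le\beta$. It also implies $\lambda(b),\kappa(b)\ge s\ge1/k$ at every branching vertex.

### 4.1 The effect of a single round.

For a point $q\ne o$ of $H$, let $\varepsilon(q)$ be the largest power of 2 not exceeding $\beta\lambda(q)$. Let $q^+$ be the point at distance $\gamma\lambda(q)$ above $q$. If $q$ is below $x$, then $q^+$ is below $x^+$. We measure the quality of a cluster at $q$ by

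$$V(C,q)=\|y_C\|^2/h_{y_C}(q)^2.$$

By Lemma 2.1, $V(C,q)\ge1$ and $V(C,q')\le e^{2d(q,q')}V(C,q)$.

**Definition 4.3 (Confinement).** *A cluster is* $t$-confined below $q$ *if it is in the pool after round $t$, its taxa are below $q$, its scale is at least $\varepsilon(q)$, and all its guards satisfy $h_g(q)\le1-(M_t-2)\varepsilon_g$.*

Such a cluster may contain taxa outside $X$. It remains confined if $t$ is increased, or if $q$ is moved towards $o$. The next lemma shows that confined clusters can be combined with almost no loss, whatever else the pool contains.

**Lemma 4.4.** *Let $b$ be a branching vertex and $1\le t\le R$. Let $C_1,\dots,C_r$ be $(t-1)$-confined below $b$, not all in the same branch at $b$, and assume $\delta V(C_a,b)\le\varepsilon(b)/2$ for all $a$. Put $f_a=y_{C_a}/h_{y_{C_a}}(b)$. Then round $t$ creates a cluster $C$ such that:*

1. *$L_C$ contains every $L_{C_a}$. It also contains every cluster that it meets and that is $(t-1)$-confined below $b$.*
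2. *$C$ is $t$-confined below $b^+$.*
3. *$V(C,b)\le e^{60\beta}\|f\|^2$ for every convex combination $f$ of $f_1,\dots,f_r$.*

*Proof.* Write $\varepsilon=\varepsilon(b)$ and $M=M_t$. Since $V\ge1$ we have $\varepsilon\ge\delta$, so $\varepsilon$ is a scale. The guards of a cluster which is $(t-1)$-confined below $b$ satisfy

$$h_g(b)\le1-(M+18)\varepsilon_g\le1-58\varepsilon_g.\tag{6}$$

*A beacon near $b$.* Say $C_1$ and $C_2$ lie in different branches at $b$. Inner products between their vectors are then products of signals at $b$. By (2) and (6) they are apart, and $|\hat c(f_1,f_2)-1|\le\varepsilon$.

In Definition 3.3 choose $j$ so that $1\le h_{z_1}(b)<e^\varepsilon$. Then $e^{-2\varepsilon}\le h_{z_2}(b)\le e^{2\varepsilon}$. So $\delta\|z_a\|^2\le\varepsilon$ for $a=1,2$, and both $\varepsilon$-tests are passed. The guard conditions hold because $e^{2\varepsilon}(1-58\varepsilon_g)+\varepsilon_g<1-3\varepsilon_g$. Thus $(z_1,z_2)$ is a beacon.

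Its bridge contains $b$, where $|\ln(h_{z_2}/h_{z_1})|\le3\varepsilon$, so its position is within $2\varepsilon$ of $b$. By Lemma 3.5, some kept beacon has a position $p$ with $d(p,b)\le9\varepsilon$. We follow *Assemble* at this beacon.

*The given clusters are admissible.* Take any cluster which is $(t-1)$-confined below $b$. By (6), its guards have signal below 1 at $p$. So it lies in one branch at $p$, and (4) gives

$$\hat h(g)\le e^{10\varepsilon}\big(1-(M+18)\varepsilon_g\big)+\varepsilon_g\le1-M\varepsilon_g.$$

The cluster is therefore clear. By (3) and (4), $e^{-12\varepsilon}\le\hat h(f_a)\le e^{12\varepsilon}$. Hence $\bar y_{C_a}\le e^{12\varepsilon}f_a$ coordinatewise, $\delta\|\bar y_{C_a}\|^2\le\varepsilon$, and $C_a$ is admissible. By Lemma 3.6, every admissible cluster $C'$ satisfies

$$e^{-12\varepsilon}\le h_{\bar y_{C'}}(b)\le e^{12\varepsilon}.\tag{7}$$

*Leaving out the upward direction.* We have $d(b,b^+)=\gamma\lambda(b)\ge4M_0\varepsilon$. Let $b^*$ be the point at distance $28\varepsilon$ above $b$. As $d(p,b^*)\le37\varepsilon$, the hull of a clear cluster avoids $b^*$. So either all its taxa are below $b^*$ or none is. In the latter case call the cluster *upper*.

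If $C'$ is admissible and upper, then (7) gives $h_{\bar y_{C'}}(b^*)\ge e^{16\varepsilon}$. Thus for admissible upper clusters $C',C''$, possibly equal, and for every $a$,

$$\hat c(\bar y_{C'},\bar y_{C''})\ge e^{32\varepsilon}-\varepsilon>1+28\varepsilon,\qquad \hat c(\bar y_{C'},\bar y_{C_a})\le e^{24\varepsilon}+\varepsilon<1+28\varepsilon.$$

The second bound holds because $b$ separates the two supports. If there is an admissible upper cluster, take a taxon $j$ in it. Then $C^j$ is upper, and we put $F=F_j$. Otherwise put $F=F_0$. In both cases $F$ contains all the $C_a$ and no upper cluster.

Let $C$ be the cluster created from $F$. Step (c) adds no upper cluster, so $L_C$ is below $b^*$. Part 1 follows from steps (b) and (c).

*Confinement.* The scale of $C$ is $\varepsilon\ge\varepsilon(b^+)$. Every guard of $C$ satisfies

$$h_g(b^+)=e^{-d(b^*,b^+)}h_g(b^*)\le e^{-(4M_0-65)\varepsilon}h_g(p).$$

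For an inherited guard this is at most $1-(M-2)\varepsilon_g$, by Lemma 3.6. A new guard has $h_g(p)\le e^{6\varepsilon}$, so $h_g(b^+)\le e^{-2M_0\varepsilon}\le1-M_0\varepsilon$. This proves part 2.

*Variance.* Let $f=\sum\mu_af_a$ and $y'=\sum\mu_a\bar y_{C_a}$. Then $\|y'\|^2\le e^{24\varepsilon}\|f\|^2$ and $\|f\|\ge h_f(b)=1$. By (2) and step (a),

$$\|y_C\|^2\le\|y'\|^2+3\varepsilon\le e^{27\varepsilon}\|f\|^2.$$

By (7), $h_{y_C}(b)\ge e^{-12\varepsilon}$. Part 3 follows. □

### 4.2 Estimating ancestral states.

Lemma 4.4 needs some room between consecutive merges, and $H$ may branch too densely to provide it. We make room by ignoring a small fraction of the signal. The choice of what to ignore is made only in the analysis. It combines a random shift with the heavy and light edges of Sleator and Tarjan [18].

**Lemma 4.5.** *For every vertex $v$ of $H$ there is a cluster $C_v$ which is $2\Lambda$-confined below $v^+$, contains a taxon of $X$ below $v$, and satisfies $V(C_v,v)\le136\Lambda/\kappa(v)$.*

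*Proof.* If $v$ is a taxon, take its initial cluster, noting that $e^{-\gamma}\le1-M_0\beta$. So let $v$ be a branching vertex.

*The descent.* From a point of $H$, walk down until a taxon is reached. At a branching vertex $b$, choose the child $u$ with probability proportional to $e^{-2d(b,u)}\kappa(u)$. The normalizing sum is at least $\kappa(b)$. So the probability that the descent from $x$ visits a point $x'$ below $x$ satisfies

$$P(x,x')\le e^{-2d(x,x')}\kappa(x')/\kappa(x).\tag{8}$$

*Cut points.* Let $\psi(q)=\ln\lambda(q)+\max\{0,d(o,q)-1\}$. Along a downward path, $\psi$ grows at rate $1/\lambda\ge1$. For $\xi\in[0,1)$, mark the points of $H$ strictly below $v$ at which $\psi\in\xi+\mathbb Z$. On each edge which ends at a taxon, keep only the highest mark and call it *terminal*. Because of the padding this mark exists, and it is at distance at least 1 from the taxon. The marks which remain, terminal or not, are the *cut points*.

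At each branching vertex call one child with the most taxa of $X$ below it *heavy*, and call the others *light*. A taxon is *ignored* if its path from $v$ goes from some branching vertex $b$ to a light child, where $(\psi(b)-\xi)\bmod1\le2\gamma$. A path has at most $\log_2n$ light steps. So for uniform $\xi$, each taxon is ignored with probability at most $2\gamma\log_2n\le1/8$. Fix $\xi$ so that no vertex has $\psi\in\xi+\mathbb Z$, and so that the descent from $v$ ends at an ignored taxon with probability at most $1/4$.

By (8), this descent ends farther than $\Lambda$ from $v$ with probability at most $nk\,e^{-2\Lambda}\le1/4$. Otherwise $\psi$ grows along it by at most $\Lambda+\ln(1/\lambda(v))\le2\Lambda$, and it meets at most $2\Lambda$ cut points.

Let $x$ be $v$ or a cut point. Let $\pi_j(x)$ be the probability that the descent from $x$ meets at most $j$ cut points other than $x$ and ends at a taxon which is not ignored. Put

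$$\theta=\frac1{8\Lambda},\qquad r_j(x)=\pi_j(x)-j\theta,\qquad K_j=(1+8j)e^{60\beta j}.$$

Then $r_{2\Lambda}(v)\ge1/4$, and $K_j\le34\Lambda$ for $j\le2\Lambda$. So the lemma follows from the next claim.

*Claim.* Let $0\le j\le2\Lambda$ and $r_j(x)>0$. Then some cluster $C$ contains a taxon of $X$ below $x$, is $j$-confined below $x$ (below $v^+$ if $x=v$), and satisfies

$$V(C,x)\le\frac{K_j}{r_j(x)\kappa(x)}.$$

If $x$ is terminal, take the initial cluster of the taxon below it. Its signal at $x$ is at most $e^{-1}$, and $V(C,x)=1/\kappa(x)$. If $x$ is not terminal then $\pi_0(x)=0$, so $j\ge1$ and we use induction on $j$.

Let $x_1,x_2,\dots$ be the highest cut points strictly below $x$. The descent from $x$ visits exactly one of them, and $d(x,x_a)\le\psi(x_a)-\psi(x)\le1$. Put

$$J=\{a:r_{j-1}(x_a)\ge\theta\},\qquad \omega_a=r_{j-1}(x_a)\,e^{-2d(x,x_a)}\kappa(x_a),\qquad \omega=\sum_{a\in J}\omega_a.$$

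By (8),

$$\frac{\omega}{\kappa(x)}\ge\sum_{a\in J}P(x,x_a)r_{j-1}(x_a)\ge\sum_{a}P(x,x_a)r_{j-1}(x_a)-\theta=r_j(x).\tag{9}$$

In particular $J$ is nonempty. For $a\in J$, induction gives a cluster $C_a$ which is $(j-1)$-confined below $x_a$ and has $V(C_a,x)\le K_{j-1}/\omega_a$. If $|J|=1$, this cluster proves the claim by (9).

Otherwise let $b$ be the lowest common ancestor of $\{x_a:a\in J\}$. It is a branching vertex below $x$, and the $C_a$ are not all in one branch at $b$. Let $b'$ be the upper end of the edge of $H$ containing $x_a$. Then $b'$ is below $b$, $d(x,b')\le1$ and $\lambda(b')\le e\lambda(b)$. Definition 4.1 gives $e^{-2d(b',x_a)}\kappa(x_a)\ge s/\lambda(b')$, so $\omega_a\ge\theta e^{-3}s/\lambda(b)$. Hence, by (5),

$$\delta V(C_a,b)\le\delta V(C_a,x)\le5500\,\Lambda^2\delta\lambda(b)/s\le\beta\lambda(b)/4\le\varepsilon(b)/2.$$

Let $C$ be the cluster given by Lemma 4.4 in round $j$, and take $f=\sum_{a\in J}(\omega_a/\omega)f_a$. For $a\ne a'$ we have $\langle f_a,f_{a'}\rangle=e^{2d(b,q)}$, where $q$ is the lowest common ancestor of $x_a$ and $x_{a'}$. Since $d(x,q)\le1$,

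$$V(C,x)\le e^{60\beta}e^{2d(x,b)}\|f\|^2\le e^{60\beta}\Big(\frac{K_{j-1}}{\omega}+e^2\Big)\le\frac{K_j}{r_j(x)\kappa(x)}.$$

The last step uses (9) and $r_j(x)\kappa(x)\le1$.

It remains to check confinement. The cluster $C$ is $j$-confined below $b^+$. If $x=v$, then $b^+$ is below $v^+$. Suppose that $x$ is a cut point. Two children of $b$ have taxa below them which are not ignored, and one of these children is light. Hence $\psi(b)-\psi(x)>2\gamma$. On the other hand $\psi(b)-\psi(b^+)\le\gamma/(1-\gamma)\le2\gamma$. So $b^+$ is below $x$. □

### 4.3 Collecting the taxa on each side.

The clusters $C_v$ have good estimators, but they may miss many taxa. The last two rounds collect these.

*Proof of Theorem 4.2.* For a branching vertex $b$, let $\Phi(b)$ be the set of highest vertices $v$ below $b$ with $d(b,v)\ge2\gamma\lambda(b)$. Every taxon of $X$ below $b$ is below one of them.

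Let $v\in\Phi(b)$. Then $\gamma\lambda(v)\le\gamma\lambda(b)+\gamma d(b,v)\le d(b,v)$, so $v^+$ is below $b$. The parent $b'$ of $v$ is within $2\gamma\lambda(b)$ of $b$. So Lemma 4.5 and Definition 4.1 give

$$V(C_v,b)\le136\Lambda\,e^{4\gamma}\lambda(b')/s\le200\Lambda\lambda(b)/s.$$

By (5), the clusters $C_v$ with $v\in\Phi(b)$ satisfy the assumptions of Lemma 4.4, both in round $R-1$ and in round $R$.

Apply the lemma in round $R-1$ at every branching vertex $b$. We get a cluster $D_b$ which is $(R-1)$-confined below $b^+$ and contains a taxon of $X$ below each child of $b$. By induction from the leaves, any two distinct taxa of $X$ below a vertex $v$ are joined by a chain of overlapping clusters $D_b$ with $b$ below $v$.

Now apply the lemma in round $R$ at $u_A$, and call the resulting cluster $C_A$. For each $v\in\Phi(u_A)$, it contains a taxon of $X$ below $v$. The clusters $D_b$ with $b$ below $v$ are $(R-1)$-confined below $u_A$, so $C_A$ contains each of them that it meets. Therefore $A\subseteq L_{C_A}$. In the same way we get a cluster $C_B$ with $B\subseteq L_{C_B}$.

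These two clusters are $R$-confined below $u_A^+$ and $u_B^+$, and $o$ separates them. So their guards satisfy

$$\langle g_1,g_2\rangle=h_{g_1}(o)h_{g_2}(o)\le(1-38\varepsilon_{g_1})(1-38\varepsilon_{g_2}).$$

By (2) they are apart, and $L_{C_A}|L_{C_B}$ is reported. □

## 5 Strength and Distinguishability.

Each term in the definition of strength corresponds to a way of destroying the split: move one subtree to the other side.

**Lemma 5.1.** *An $m$-distinguishable split has strength at least $1/(18m)$.*

*Proof.* Let $\mathcal H(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance. For a vertex $u$ of $H$, let $Q_u^\pm$ be the law of the taxa of $X$ below $u$, given $\sigma_u=\pm1$. If $u$ has parent $b$, let $\tilde Q_u^\pm$ be their law given $\sigma_b=\pm1$. We claim that

$$\mathcal H(Q_u^+,Q_u^-)\le\kappa(u),\qquad \mathcal H(\tilde Q_u^+,\tilde Q_u^-)\le e^{-2d(b,u)}\kappa(u).\tag{10}$$

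This is a Hellinger form of the cutset bound of [7]. Write $Q_u^\pm=(1\pm\phi)Q$, where $Q$ is the average of the two laws. Then $\mathcal H(Q_u^+,Q_u^-)=E_Q[1-\sqrt{1-\phi^2}]$. Passing to $\tilde Q_u^\pm$ multiplies $\phi$ by $e^{-d(b,u)}$. The function $x\mapsto1-\sqrt{1-x}$ is convex and vanishes at 0, so the first bound in (10) implies the second. The first bound is trivial at a taxon. At a branching vertex it follows from the second bound for the children, since $\mathcal H$ is at most 1 and is subadditive over products.

Let $b,u$ attain the strength $s$, and say that $b$ is below $u_A$. Obtain $T'$ from $H$ by detaching the edge $(b,u)$ from $b$, attaching it to $u_B$, and suppressing vertices of degree two. The other children of $b$ have taxa of $A$ below them. So in $T'$ the hulls of $A$ and $B$ both contain $u_B$, and $T'$ does not display $A|B$.

The states outside the moved subtree have the same law in both trees. Given these states, the laws of the moved taxa differ only if $\sigma_b\ne\sigma_{u_B}$. As $d(b,u_B)\le2d(o,b)$, this has probability at most $\lambda(b)$. By (10), the two joint laws have $\mathcal H\le s$, and hence so do their marginals on $X$. For $m$ sites the total variation distance is at most $\sqrt{1-(1-s)^{2m}}\le\sqrt{2ms}$. By assumption it is at least $1/3$. □

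*Proof of Theorem 1.2.* By Lemma A.2, the run is accurate with probability at least $1-1/n$. On this event, part 1 was shown in Section 3.3. Part 2 follows from Lemma 5.1 and Theorem 4.2, for all splits simultaneously. □

**Discussion:** Theorem 4.2 can also be applied directly. Consider the full split of an internal edge of weight $w\le1$. Its strength is at least $\frac w2e^{-2\,depth(T)}$, with depth defined as in [9]. So $e^{4\,depth(T)}/w^2$ sites suffice, up to logarithmic factors. If all weights are at most the Kesten-Stigum value $\ln\sqrt2$, then $\kappa=1$ at every vertex and the strength is at least $w/4$. In this case $1/w^2$ sites suffice, up to logarithmic factors. Neither bound needs a lower bound on the other weights.

## 6 Necessity of the Square under the Planted Clique Conjecture.

We use the search form of the conjecture (see [1, 10] for the problem).

**Planted clique conjecture.** *Plant a clique on a uniformly random set of $K$ vertices in $G(\nu,1/2)$, where $\nu^{\Omega(1)}\le K\le\nu^{1/2-\Omega(1)}$. Then every randomized polynomial-time algorithm finds it with probability $o(1)$.*

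Fix $0<\eta<1/2$, put $\rho=n^{-1/2-\eta}$, and let $n$ be large. For $A\subset S$ with $\rho n/2\le|A|\le2\rho n$, the *double star* $T_A$ has two internal vertices. One is adjacent to the taxa of $A$ and the other to those of $S\setminus A$. Terminal edges have weight $\ln3$, and the internal edge has flip probability $\rho$.

With four taxa, resolving such an edge takes order $1/\rho^2$ sites [19]. We first show that in $T_A$ about $1/\rho$ sites suffice, even for a reliable method which is not told $A$.

**Lemma 6.1.** *There is an algorithm which uses $O(\ln^2n/\rho)$ sites, runs in time $n^{O(\log n)}$, and has the following properties, each with probability at least $1-1/n$. On any tree over $S$ it reports no false split. On any $T_A$ it reports $A|S\setminus A$.*

*Proof.* Use three blocks of $N=\lceil c_2\ln^2n/\rho\rceil$ sites, where $c_2$ is a large constant. Put $\tau=10^{-3}\sqrt\rho$ and $\ell=\lceil100\ln n\rceil$. Ties in majorities are resolved as $+1$.

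1. On the first block, report nothing unless all empirical pairwise correlations are within $\tau$ of $1/9$.
2. For each set of $\ell$ sites of the second block, form a candidate $A|B$. Here $A$ consists of the taxa which disagree with the majority of $S$ at most of these sites, and $B=S\setminus A$. Drop candidates with a side of fewer than three taxa.
3. For a candidate and distinct $a,a'\in A$, $b,b'\in B$, let $\mu_A$ and $\mu_B$ be the majority states of $A\setminus\{a,a'\}$ and $B\setminus\{b,b'\}$. Put
$$U=\mathbf 1[\mu_A\ne\mu_B]\,\big(\mu_A(\sigma_a+\sigma_{a'}-\sigma_b-\sigma_{b'})-1\big).$$
Report the candidate if, for all such quartets, the average of $U$ over the third block is at least $\rho/6$.

There are at most $N^\ell\le e^{101\ln^2n}$ candidates. By Hoeffding's inequality, all estimates in step 1 are within $\tau$ of their means with probability $1-o(1/n)$.

Suppose the tree is $T_A$, so that step 1 is then passed. With probability $1-o(1/n)$, the majority of $S$ equals the state of the larger star's center at every site, and the second block has $\ell$ sites with a flip on the internal edge. Comparison with that center on the first $\ell$ such sites misplaces a given taxon with probability at most $e^{-\ell/18}\le n^{-5}$. So the true split is a candidate. For this candidate, $\mu_A$ and $\mu_B$ equal the states of the two centers except with probability $e^{-\Omega(\rho n)}$. Thus $EU=\rho/3+o(\rho)$ and $EU^2=O(\rho)$. By Bernstein's inequality, each quartet fails with probability $e^{-\Omega(N\rho)}$, and the split is reported.

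Now let the tree be arbitrary. We may assume that all its correlations are within $2\tau$ of $1/9$, since otherwise step 1 stops. All distances between taxa are then within $20\tau$ of $2\ln3$. The weight of a terminal edge has the form $(d(i,j)+d(i,j')-d(j,j'))/2$, so it is within $30\tau$ of $\ln3$. Hence the parents of any two taxa are within $80\tau$ of each other.

For a false candidate, choose a quartet whose paths from $a$ to $a'$ and from $b$ to $b'$ share a vertex $q$. Let $Z$ be the event that the parents of $a,a'$ have one state and the parents of $b,b'$ have the other. On $Z$, the state of $q$ differs from both parents in one of the two pairs. This needs flips along two edge-disjoint paths, so $\Pr(Z)\le2(40\tau)^2\le\rho/100$.

Condition on all states other than those of the four taxa. The second factor of $U$ has conditional mean at most $2/3+44\tau-1\le-1/4$ outside $Z$, and at most $1/2$ on $Z$. With $\alpha=\Pr(\mu_A\ne\mu_B)$, we get

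$$EU\le-\alpha/4+\rho/100,\qquad EU^2\le25\alpha,\qquad |U|\le5.$$

So $\rho/6-EU\ge(\rho+\alpha)/7$. By Bernstein's inequality, the candidate is reported with probability $e^{-\Omega(N\rho)}$. For large $c_2$, a union bound over the candidates completes the proof. □

*Proof of Theorem 1.3.* We may assume $a<1$. Take $\eta=a/4$. By Lemma 6.1, the split of $T_A$ is $m$-distinguishable for some $m=O(n^{1/2+\eta}\ln^2n)$. Since $(1/2+\eta)(2-a)=1-a^2/4$, the supposed algorithm reports this split from $k=n$ sites, with probability at least $1-1/n$.

Take $G(2n,1/2)$, and plant a clique which contains each vertex independently with probability $\rho$. Regard $n$ fixed vertices as sites and the others as taxa, and let $A$ be the set of taxa in the clique. If a site and a taxon are not adjacent, write $+1$. If they are adjacent, write $+1$ with probability $1/3$ and $-1$ otherwise.

Given the clique, these entries are independent. Their mean is $-1/3$ if both the site and the taxon are in the clique, and $1/3$ otherwise. Multiply the entries of each site by an independent uniform sign. With probability $1-o(1)$ we have $\rho n/2\le|A|\le2\rho n$. Given such an $A$, the result is distributed exactly as $n$ independent sites of $T_A$.

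Run the supposed algorithm. To each side of each reported split add its common neighbors in the graph, and return the largest clique among the resulting sets. With probability $1-o(1)$, the set obtained from $A$ is the planted clique, and it is the unique largest clique of the graph.

Finally, the planted set is uniform given its size, and this size lies in $[\rho n,4\rho n]$ with probability $1-o(1)$. So for some $K$ in this range, we find a planted clique of size $K$ with probability $1-o(1)$. This contradicts the conjecture. □

## 7 Conclusion and Discussion.

In the CFN model, indistinguishable edges and poorly placed taxa need not prevent the reconstruction of anything that is distinguishable in the sense of Definition 1.1. One polynomial-time algorithm recovers all such splits, full and partial, once the sequence length is squared and multiplied by logarithmic factors. Under the planted clique conjecture the exponent 2 is optimal. By Lemma 6.1, the obstacle on the hard instances is purely computational.

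Several questions remain. We did not optimize the power of the logarithm, and our running time is far from the $O(n^2)$ of [9]. We do not know whether unbounded computation can replace $m^2$ by $m$ on all trees. Definition 1.1 also lets the competing method see only the taxa in the split. This is no restriction for full splits, but a partial split might be easier to confirm with the help of taxa which cannot themselves be placed.

Finally, Lemma 5.1 relies on the fact that linear estimators are nearly optimal in the two-state symmetric model. This fails for large alphabets, where a comparable result would presumably require nonlinear estimators.

## Appendix

## A Covariance Estimation for Nonnegative Vectors.

The moment bound below is the special case for trees of Newman's Gaussian inequality [15].

**Lemma A.1.** *There is an absolute constant $c_3>0$ such that, for fixed nonnegative vectors $y,z$, a block of $N$ sites, and $0<\zeta\le1$,*

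$$\Pr\big(|\hat c(y,z)-\langle y,z\rangle|>\zeta\|y\|\|z\|\big)\le2e^{-c_3N\zeta^2}.$$

*Proof.* Take $2r$ taxa, possibly with repetitions. The mean of the product of their states is $\prod e^{-w(e)}$, over the edges which have an odd number of these taxa on each side. A pairing of minimal total distance has edge-disjoint paths, and these paths cover exactly those edges. So the mean equals $\prod e^{-d(i,j)}$ over this pairing, and it is at most the sum of such products over all $(2r-1)!!$ pairings.

Put $Y=\sum y_i\sigma_i$ and $Z=\sum z_i\sigma_i$. As $y$ is nonnegative, we get $EY^{2r}\le(2r-1)!!\,\|y\|^{2r}$, and likewise for $Z$. By Cauchy-Schwarz, $E|YZ|^r\le r!\,(2\|y\|\|z\|)^r$ for all $r\ge1$. The lemma follows from the moment form of Bernstein's inequality. □

**Lemma A.2.** *If $c_0$ is a large enough absolute constant, then a run is accurate with probability at least $1-1/n$.*

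*Proof.* If $\delta>\beta$, no block is used. Otherwise each block has $N=\Omega(k/\Lambda)$ sites. The vectors in the pool when a block is first used depend only on earlier blocks. By Section 3.3 there are $(nk)^{O(1)}$ of them, with an exponent independent of $c_0$. Condition on the earlier blocks and apply Lemma A.1 with $\zeta=\delta/4$. Each pair violates (1) with probability at most $2e^{-\Omega(c_0^2\Lambda)}$. A union bound over the pairs and the $R+1$ blocks completes the proof. □
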